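# Painlevé I at the edge of a slowly varying random band: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dyson equation for band matrices of width $b$ whose smooth, rapidly decaying variance profile changes over $bd$ sites. At a point where the local spectral edge has nonzero slope, we prove that the rescaled solution tends to the tritronquée (triply truncated) solution of Painlevé I, with error $O(d^{-1/5})$ uniformly in $b$. If the variances are bounded below near the diagonal, the estimate holds up to the real axis and gives the density. Off the real axis it also holds for the averaged Green function of the Gaussian ensembles, provided $b\ge d^{18/5}$. The proof consists of a minimum principle and one weighted quadratic estimate.

**1.** A random band matrix whose parameters drift along the diagonal describes a wire of slowly changing cross-section. Silvestrov [1] found that, near the local edge of the spectrum, the Dyson equation of this model turns into Painlevé I, and that the Green function picks out the triply truncated solution. His argument is a formal expansion, combined with the classification of truncated solutions used by David in two-dimensional gravity [2]. We know of no earlier rigorous proof of the limit. The proof in this note uses no such classification, and it needs no prior knowledge that the Green function is close to its limit.

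Let $b\ge1$, let $d$ be large, and let the sites $i$ fill a finite interval of integers containing $[-bd,bd]$. Put $X_i=i/b$. The Hamiltonian is $H=\operatorname{diag}(h_i)+V$, with $V$ centered Gaussian and

$$\overline{V_{ij}V_{mn}}=S_{ij}(\delta_{jm}\delta_{in}+\chi\,\delta_{jn}\delta_{im}).$$

Here $\chi=1$ for real symmetric matrices and $\chi=0$ for Hermitian ones. We give "slow variation" the following precise meaning:

$$S_{ik}=\frac1b\,f\Big(\frac{X_i+X_k}{2d},\,X_k-X_i\Big),\qquad h_i=h(X_i/d).$$

The function $f(\tau,s)\ge0$ is even in $s$ and $C^2$ in $\tau$, the function $h$ is real and $C^2$, and

$$|\partial_\tau^jf|\le C(1+|s|)^{-10}\quad(j=0,1,2),\qquad |h'(0)|\le C,\qquad |h''|\le C. \tag{1}$$

Define

$$W_i=\sum_kS_{ik},\qquad w(\tau)=\frac1b\sum_{s\in\mathbb Z/b}f(\tau,s),\qquad B(\tau)=\frac1{2b}\sum_{s\in\mathbb Z/b}s^2f(\tau,s),$$

and write $W=w(0)$, $B=B(0)$. The local edge $h+2\sqrt w$ has slope $a=h'(0)+w'(0)/\sqrt W$ at the origin. We assume

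$$W_i\ge c\ \text{ for all } i,\qquad B\ge c,\qquad |a|\ge c. \tag{2}$$

The normalization of [1] is $w'(0)=1$, $h'(0)=\alpha$. Throughout, $c$ and $C$ are positive constants that do not depend on $b$, $d$ or the size of the matrix.

**2.** To leading order in $1/b$, the averaged diagonal entries of $(E-H)^{-1}$ obey the Dyson equation

$$\frac1{G_i}=E-h_i-(SG)_i,\qquad \operatorname{Im}E<0,\quad \operatorname{Im}G_i>0. \tag{3}$$

It has exactly one solution, and $G_i(E)=\int(E-\lambda)^{-1}\nu_i(d\lambda)$ for a probability measure $\nu_i$ [3, Theorem 2.1].

We need only a positivity property of (3), which is also basic in the work of Ajanki, Erdős and Krüger [3]. With $v=\operatorname{Im}G$, the imaginary part of (3) gives

$$(Sv)_i\le v_i/|G_i|^2. \tag{4}$$

Recall Schur's test. If $M$ is symmetric with nonnegative entries, $\psi$ is positive and $p$ is real, then

$$\sum_{i,k}M_{ik}p_ip_k\le\sum_ip_i^2\,(M\psi)_i/\psi_i,$$

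because $2p_ip_k\le p_i^2\psi_k/\psi_i+p_k^2\psi_i/\psi_k$. Take $\psi=\sqrt v$ and $M_{ik}=S_{ik}\omega_{ik}$, with $\omega$ symmetric and nonnegative. By Cauchy–Schwarz and (4),

$$\sum_{i,k}S_{ik}\omega_{ik}\,p_ip_k\le\sum_i\Big(\sum_kS_{ik}\omega_{ik}^2\Big)^{1/2}\frac{p_i^2}{|G_i|}. \tag{5}$$

Taking instead $M=S$, $\psi=v$ and $p=|G|\mathbf 1_J$, we get $\sum_{i,k\in J}S_{ik}|G_i||G_k|\le\#J$ for every set $J$ of sites. Suppose the band is filled near the diagonal, that is,

$$f(\tau,s)\ge c\quad\text{for }|s|\le c\text{ and all }\tau. \tag{6}$$

Choosing for $J$ blocks of length $c$ in the variable $X$, we obtain

$$\sum_{m\le X_i\le m+1}|G_i|\le Cb\qquad\text{for every }m. \tag{7}$$

**3.** The edge variables of [1] are

$$\delta=d^{-2/5},\qquad E=h(0)+2\sqrt W+\delta^2\varepsilon,\qquad x=\delta^{1/2}X,$$

so that $X/d=\delta^2x$. The limit will be expressed through the Painlevé I equation

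$$Y''+Y^2=z. \tag{8}$$

We quote two classical facts about it. First, all its solutions are meromorphic in the plane [4, Theorem 1.1]. By (8), their poles are double. Second, Boutroux's tritronquée solution exists [5, 6, 7]. This is a solution with

$$Y(z)=-\sqrt z+O(|z|^{-2}),\qquad z\to\infty, \tag{9}$$

uniformly in closed subsectors of $-6\pi/5<\arg z<2\pi/5$. In the notation of [7], $Y(z)=-6^{3/5}y_0(-6^{-1/5}z)$. Formula (9) carries no information about bounded $z$.

Put

$$y(x)=\frac{\ell}{W^{3/4}}\,Y\Big(\frac{\varepsilon-ax}{\ell^2}\Big),\qquad \ell=\big(Ba^2W^{-3/4}\big)^{1/5}.$$

Then (8) becomes the edge equation of [1]:

$$By''+W^{3/2}y^2=\varepsilon-ax. \tag{10}$$

**Theorem.** *(I) The function $Y$ has no poles in $\operatorname{Im}z\le0$, and $\operatorname{Im}Y>0$ there. It is the only solution of (8) that is holomorphic with nonnegative imaginary part in $\operatorname{Im}z<0$.*

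*(II) Assume (1) and (2), fix $R>1$, and let $|\varepsilon|\le R$, $\operatorname{Im}\varepsilon<0$. Suppose that either (a) condition (6) holds, or (b) $\operatorname{Im}\varepsilon\le-1/R$. Then for $d\ge d_0$ the solution of (3) satisfies*

$$G_i=\frac1{\sqrt W}+\frac{y(x_i)}{d^{2/5}}+O(d^{-3/5}),\qquad |x_i|\le d^{1/5}. \tag{11}$$

*The threshold $d_0$ and the error constant depend only on $R$ and the constants in the assumptions.*

*(III) In case (b), if $b\ge d^{18/5}$, then (11) also holds for $\overline{(E-H)^{-1}_{ii}}$, in both ensembles.*

In case (a) the estimate is uniform as $\operatorname{Im}\varepsilon\to0$. By Stieltjes inversion, $\nu_i$ therefore has a density in the window $-R<\varepsilon<R$, and almost everywhere in it

$$\rho(i,E)=\frac{\ell}{\pi W^{3/4}d^{2/5}}\,\operatorname{Im}Y\Big(\frac{\varepsilon-ax_i}{\ell^2}\Big)+O(d^{-3/5}). \tag{12}$$

This is the density law of [1]. The exponential tail of the limiting profile, quoted there, is a property of $Y$ alone and is established in [7].

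**4.** We begin with (I). The absence of poles is contained in the theorem of Costin, Huang and Tanveer [8], who treat the whole sector of opening $8\pi/5$ by means of explicit approximate solutions in several regions. For a half-plane it is enough to slide a horizontal line upwards, in the spirit of the sliding method [9].

Call $z$ *bad* if it is a pole or if $\operatorname{Im}Y(z)\le0$. The bad set is closed. In the lower half-plane,

$$\operatorname{Im}(-\sqrt z)\ge\frac{|\operatorname{Im}z|}{2\sqrt{|z|}},$$

so by (9) the bad points with $\operatorname{Im}z\le-\lambda$ form a bounded set for each $\lambda>0$. Hence, if the closed lower half-plane contains a bad point, it contains a lowest one. Let that point lie on the line $\operatorname{Im}z=-\lambda$, where $\lambda\ge0$.

Below this line $\operatorname{Im}Y>0$. There is no pole on the line, since near a double pole $\operatorname{Im}Y$ takes both signs in every half-disc. Thus $\beta(t)=\operatorname{Im}Y(t-\mathrm i\lambda)$ is smooth and nonnegative, it has a zero, and

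$$\beta''+2(\operatorname{Re}Y)\,\beta=-\lambda .$$

At the zero, $\beta'=0$ and $\beta''\ge0$. This forces $\lambda=0$, and then $\beta\equiv0$ by uniqueness for the linear equation. But (9) gives $\beta(t)\sim\sqrt{|t|}$ as $t\to-\infty$. So there are no bad points in $\operatorname{Im}z\le0$.

Now let $\tilde Y$ be any solution that is holomorphic with $\operatorname{Im}\tilde Y\ge0$ in $\operatorname{Im}z<0$. Carathéodory's coefficient inequality, on the disc of radius $|\operatorname{Im}z|$ about $z$, gives $|\tilde Y''|\le4|\tilde Y|/|\operatorname{Im}z|^2$. In closed subsectors of the half-plane, (8) then yields $\tilde Y=O(|z|^{1/2})$ and $\tilde Y^2-z=O(|z|^{-3/2})$. Since $\operatorname{Im}(\tilde Y-\sqrt z)\ge c|z|^{1/2}$ there, $\tilde Y$ also satisfies (9) in these subsectors.

Consequently the difference $D(t)=(Y-\tilde Y)(te^{-2\pi\mathrm i/5})$ obeys

$$D''=-\big(2\sqrt t+O(t^{-2})\big)D,\qquad D=O(t^{-2}),\qquad D'=O(t^{-3}),$$

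the last bound by Cauchy's estimate. For large $t$, the energy $Q=|D'|^2+2\sqrt t\,|D|^2$ satisfies $Q'\ge-Ct^{-2}Q$. So $Qe^{-C/t}$ is nonnegative and nondecreasing, and it tends to zero. Hence $Q$ vanishes and $\tilde Y=Y$. This proves (I).

The sign condition cannot be omitted. By [8], the solution $e^{4\pi\mathrm i/5}Y(e^{2\pi\mathrm i/5}z)$, which behaves like $+\sqrt z$, is also free of poles in the lower half-plane.

The rest of the proof uses two consequences of (I) and (9). For an absolute constant $K\ge1$ and all $z$ with $\operatorname{Im}z\le0$,

$$K\operatorname{Im}Y-\operatorname{Re}Y\ge1,\qquad |Y^{(j)}(z)|\le C(1+|z|)^{1/2-j}\quad(0\le j\le4). \tag{13}$$

For large $|z|$ the first inequality already holds with $K=1$, because $\operatorname{Im}(-\sqrt z)+\operatorname{Re}\sqrt z\ge\sqrt{|z|}$. On the remaining compact set $\operatorname{Im}Y$ is bounded below, so a large $K$ suffices. The second inequality follows from Cauchy's estimate.

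**5.** We next make an approximate solution of (3) out of $y$. With (III) in mind, we let the energy in (3) depend on the site: $E$ is replaced by $E_i$, where

$$\operatorname{Im}E_i\le0,\qquad |E_i-E|\le C\delta^3. \tag{14}$$

Inequalities (4), (5) and (7) are unaffected.

Put $\zeta(X)=\delta\sqrt W\,y(\delta^{1/2}X)$. By (13),

$$|\zeta^{(j)}(X)|\le C\delta^{1+j/2}(1+|x|)^{1/2-j},\qquad\text{in particular}\quad |\zeta|^2\le C(\delta^2+|X|/d). \tag{15}$$

Let $\gamma$ be the small absolute constant fixed in Section 6. Choose a constant $\sigma\in(0,1/2)$ so small that $|\zeta|\le\gamma$ on $|X|\le\sigma d$ for all large $d$. Set $\zeta_i=\zeta(X_i)$ if $|X_i|\le\sigma d$, and $\zeta_i=\zeta(0)$ otherwise. At every site we then have

$$|\zeta_i|\le\gamma,\qquad\operatorname{Im}\zeta_i>0,\qquad K\operatorname{Im}\zeta_i-\operatorname{Re}\zeta_i\ge c\delta. \tag{16}$$

The approximate solution and its residual are

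$$g_i=W_i^{-1/2}e^{\zeta_i},\qquad r_i=\frac1{g_i}+(Sg)_i+h_i-E_i .$$

We claim that

$$|r_i|\le C(\delta^3+X_i^2/d^2)=C\delta^3(1+\delta^2X_i^2). \tag{17}$$

Write $\tau=X_i/d$. For $|\tau|>\sigma/2$ the claim is immediate, since $r_i=O(1+\tau^2)$.

Let $|\tau|\le\sigma/2$. Taylor's formula and the evenness of $f$ give $W_k=w(X_k/d)+O(d^{-2})$ for $|X_k|\le d/2$. By (1), terms with $|s|>\sigma d/2$, where $s=X_k-X_i$, may be dropped from or added to the sums below at a cost $O(d^{-2})$. For the other terms,

$$bS_{ik}W_k^{-1/2}=\frac{f(\tau,s)}{\sqrt{w(\tau)}}+\frac sd\,f_1(s)+O\big(d^{-2}(1+|s|)^{-8}\big),$$

where $f_1(s)=O((1+|s|)^{-10})$ is even. By (15), the first and fourth derivatives of $e^\zeta$ on $|X|\le\sigma d$ are $O(\delta^{3/2})$ and $O(\delta^3)$ respectively. Expand $e^{\zeta(X_i+s)}$ to third order in the first term and to order zero in the second. Odd powers of $s$ cancel in the sum, and

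$$(Sg)_i=\sqrt{w(\tau)}\,e^{\zeta}+\frac{B(\tau)}{\sqrt{w(\tau)}}\,(e^\zeta)''+O(\delta^3)=\sqrt{w(\tau)}\,e^{\zeta}+\frac B{\sqrt W}\,\zeta''+O(\delta^3).$$

The last step uses $|\zeta'|^2+(|\zeta|+|\tau|)|\zeta''|\le C\delta^3$. We also have

$$\frac1{g_i}=\sqrt{w(\tau)}\,e^{-\zeta}+O(d^{-2}),$$

$$2\sqrt{w(\tau)}\cosh\zeta+h_i=h(0)+2\sqrt W+a\tau+\sqrt W\,\zeta^2+O(\delta^4+\tau^2).$$

Adding these gives

$$r_i=\delta^2\big(By''+W^{3/2}y^2+ax-\varepsilon\big)+O(\delta^3+\tau^2),$$

and the bracket vanishes by (10). This proves (17).

**6.** It remains to compare $G$ with $g$. Their difference $\Delta=G-g$ satisfies the exact equation

$$(S\Delta)_i=\frac{\Delta_i}{G_ig_i}-r_i. \tag{18}$$

Inside the spectrum, the imaginary part of (18) controls $\Delta$. Outside it, the modulus does, through (5). The first inequality in (13) says that the two regions overlap. We combine the two arguments in one estimate, using a variant of Kato's inequality [10] and a weight in the manner of Agmon [11].

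Let $\phi_i=(1+\kappa|X_i|)^{-4}$, with $0<\kappa\le\delta$ to be chosen, and put

$$u=\phi\Delta,\qquad t_i=\frac{\sqrt{W_i}}{|G_i|},\qquad \mu_i=e^{-\zeta_i}\frac{|G_i|}{G_i},\qquad N=\sum_it_i|u_i|^2 .$$

Then (18) becomes

$$(Su)_i=t_i\mu_iu_i+\xi_i,\qquad \xi_i=-\phi_ir_i+\sum_kS_{ik}\Big(1-\frac{\phi_i}{\phi_k}\Big)u_k. \tag{19}$$

We have $|1-\phi_i/\phi_k|\le\kappa(1+|X_i-X_k|)^4$. Use (5) with this bound as $\omega_{ik}$, and apply Cauchy–Schwarz to the term with $r$. This gives

$$\mathcal E:=\sum_i|\xi_i||u_i|\le C\kappa N+CN^{1/2}\Big(\sum_i\phi_i^2|r_i|^2|G_i|\Big)^{1/2}. \tag{20}$$

We test (19) twice. First, $\sum_i\bar u_i(Su)_i$ is real, so

$$-\sum_it_i|u_i|^2\operatorname{Im}\mu_i\le\mathcal E. \tag{21}$$

Second, let $\Psi(z)=2|z|+\operatorname{Re}z$. This function is subadditive and positively homogeneous, and $|z|\le\Psi(z)\le3|z|$. Hence (19) gives

$$t_i\Psi(\mu_iu_i)\le\sum_kS_{ik}\Psi(u_k)+3|\xi_i|.$$

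Multiply by $\Psi(u_i)$, sum over $i$, and use (5) with $\omega=1$:

$$\sum_it_i\Psi(u_i)\big[\Psi(\mu_iu_i)-\Psi(u_i)\big]\le9\mathcal E. \tag{22}$$

We now show that, for suitable absolute constants $L$ and $\gamma$, at each site with $u\ne0$ the unit number $n=u/|u|$ satisfies

$$P:=\Psi(n)\big[\Psi(\mu n)-\Psi(n)\big]-L\operatorname{Im}\mu\ \ge\ K\operatorname{Im}\zeta-\operatorname{Re}\zeta. \tag{23}$$

Write $\mu=|\mu|e^{-\mathrm i\theta}$, where $\theta=\arg G+\operatorname{Im}\zeta$ lies in $(\operatorname{Im}\zeta,\pi+\gamma)$. For small $\gamma$ we have $1/2\le|\mu|\le2$. There are two cases, separated by a small angle $\theta_0\ge\gamma$.

*Let $\theta\ge\pi-\theta_0$.* Both $G$ and $-g$ point within $2\theta_0$ of the negative real direction, and therefore so does $n$. Also $\mu=-1+O(\theta_0)$. The first term of $P$ is thus

$$\Psi(-1)\big[\Psi(1)-\Psi(-1)\big]+O(\theta_0)=2+O(\theta_0).$$

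Fix $\theta_0$ so that this is at least $1$. Then $P\ge1-2L\gamma$, which gives (23) once $(2L+K+1)\gamma\le1$.

*Let $\theta\le\pi-\theta_0$.* Fix $L$ so that $L\sin\theta\ge(18K+3)\theta$ on $[0,\pi-\theta_0]$. We have $\Psi(\mu n)\ge|\mu|(\Psi(n)-\theta)$, $|\mu|\ge1-\operatorname{Re}\zeta$ and $1\le\Psi(n)\le3$. Therefore

$$\begin{aligned}P&\ge\Psi(n)^2(|\mu|-1)+|\mu|(L\sin\theta-3\theta)\\&\ge-\Psi(n)^2\operatorname{Re}\zeta+9K\theta\ \ge\ \Psi(n)^2(K\operatorname{Im}\zeta-\operatorname{Re}\zeta).\end{aligned}$$

The last bracket is positive by (16), so (23) follows. The constants are fixed in the order $\theta_0$, $L$, $\gamma$.

Add $L$ times (21) to (22). By (23) and (16), the result is $c\delta N\le(9+L)\mathcal E$. Choose $\kappa$ to be a small constant times $\delta$, so that the first term in (20) is absorbed. We arrive at the stability estimate

$$\delta^2N\le C\sum_i\phi_i^2|r_i|^2|G_i|. \tag{24}$$

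By (17), $\phi_i^2|r_i|^2\le C\delta^6(1+\delta|X_i|)^{-4}$. In case (a), the bound (7) shows that the right side of (24) is at most $Cb\delta^5$. Hence

$$N\le Cb\,\delta^3. \tag{25}$$

In case (b) we replace (7) by two other bounds. The first is $|G_i|\le1/|\operatorname{Im}E_i|\le C\delta^{-2}$. The second, valid in both cases, is

$$|G_i|\le C\big(1+|\Delta_i|^2/|G_i|\big); \tag{26}$$

it holds because either $|G_i|\le2|g_i|$ or $|\Delta_i|\ge|G_i|/2$. Use (26) for $|X_i|\le d^{3/4}$, where $|r_i|^2\le C/d$, and the first bound elsewhere. The right side of (24) is then at most

$$Cb\delta^5+CN/d+Cb\delta^3(\delta d^{3/4})^{-3}.$$

Since $1/d=o(\delta^2)$ and $(\delta d^{3/4})^{-3}=d^{-21/20}\le\delta^2$, we obtain (25) again.

Finally, let $|x_i|\le d^{1/5}$, that is, $|X_i|\le1/\delta$. Then (1) gives $S_{ik}\le C\phi_k^2/b$ for all $k$. By (25),

$$\sum_kS_{ik}\frac{|\Delta_k|^2}{|G_k|}\le\frac{CN}b\le C\delta^3,$$

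and (26) gives $(S|G|)_i\le C$. By Cauchy–Schwarz, $(S\Delta)_i=O(\delta^{3/2})$. Equation (18) now says that

$$\frac1{G_i}=\frac1{g_i}+O(\delta^{3/2}).$$

On these sites $g_i=W^{-1/2}+\delta y(x_i)+O(\delta^{3/2})$. This proves (11), and so (II), for any energies $E_i$ satisfying (14).

**7.** We turn to the corrections in $1/b$ and prove (III). Put $\mathcal G=(E-H)^{-1}$, $m_i=\overline{\mathcal G_{ii}}$ and $\eta=-\operatorname{Im}E$. Then $\operatorname{Im}m_i>0$. Gaussian integration by parts gives the exact equation from which [1] starts:

$$\big(E-h_i-(Sm)_i\big)m_i=1+q_i,\qquad q_i=\sum_kS_{ik}\Big(\operatorname{Cov}(\mathcal G_{ii},\mathcal G_{kk})+\chi\,\overline{\mathcal G_{ki}^2}\Big),$$

where the covariance is bilinear. Thus $m$ solves (3) with the energies $E_i=E-q_i/m_i$.

Write $V$ as a linear function of a standard Gaussian vector $Z$. The Ward identity

$$\sum_k|\mathcal G_{ki}|^2=\sum_k|\mathcal G_{ik}|^2=\frac{\operatorname{Im}\mathcal G_{ii}}{\eta}\le\eta^{-2}$$

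and the bound $S_{ik}\le C/b$ give

$$|\nabla\mathcal G_{ii}|\le\frac{C\operatorname{Im}\mathcal G_{ii}}{\eta\sqrt b},\qquad \sum_kS_{ik}\overline{|\mathcal G_{ki}|^2}\le\frac{C|m_i|}{b\eta}.$$

For smooth Lipschitz functions $A_1,A_2$ and an independent copy $Z'$ of $Z$, the Gaussian covariance identity [12] states that

$$\operatorname{Cov}\big(A_1(Z),A_2(Z)\big)=\int_0^1\overline{\nabla A_1(Z)\cdot\nabla A_2\big(tZ+\sqrt{1-t^2}\,Z'\big)}\,dt .$$

Bound the gradient of $\mathcal G_{kk}$ by $Cb^{-1/2}\eta^{-2}$ and average that of $\mathcal G_{ii}$. This yields $|q_i|\le C|m_i|/(b\eta^3)$.

For $\eta\ge\delta^2/R$ and $b\ge\delta^{-9}=d^{18/5}$, it follows that $|E_i-E|\le C\delta^3$, and so $\operatorname{Im}E_i<0$ for large $d$. Thus (14) holds, and Sections 5 and 6 apply to $m$. This proves (III).

The exponent $18/5$ is not expected to be sharp. It is predicted in [1], with the argument deferred to another paper, that the corrections in $1/b$ are negligible whenever $d\ll b$. We do not prove that prediction, nor do we treat the further calculations of [1] at a maximum of the edge, where $a=0$. The scale $b^{-4/5}$ on which the finite width rounds the edge of a homogeneous band was established by Sodin [13]. Fyodorov and Le Doussal [14] have recently found the tritronquée solution in the corresponding finite-width crossover for a multichannel Schrödinger operator. That limit differs from the one considered here, where the slope $a$ rounds the edge already in the Dyson equation.

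**References**

[1] P. G. Silvestrov, *Statistics of random quasi 1D Hamiltonian with slowly varying parameters. Painlevé again*, arXiv:cond-mat/9503077.

[2] F. David, *Phases of the large-N matrix model and non-perturbative effects in 2d gravity*, Nucl. Phys. B 348 (1991) 507.

[3] O. Ajanki, L. Erdős, T. Krüger, *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc. 261 (2019); arXiv:1506.05095.

[4] V. I. Gromak, I. Laine, S. Shimomura, *Painlevé Differential Equations in the Complex Plane*, de Gruyter, 2002.

[5] P. Boutroux, *Recherches sur les transcendantes de M. Painlevé et l'étude asymptotique des équations différentielles du second ordre*, Ann. Sci. École Norm. Sup. 30 (1913) 255.

[6] N. Joshi, A. V. Kitaev, *On Boutroux's tritronquée solutions of the first Painlevé equation*, Stud. Appl. Math. 107 (2001) 253.

[7] A. A. Kapaev, *Quasi-linear Stokes phenomenon for the Painlevé first equation*, J. Phys. A 37 (2004) 11149; arXiv:nlin/0404026.

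[8] O. Costin, M. Huang, S. Tanveer, *Proof of the Dubrovin conjecture and analysis of the tritronquée solutions of $P_I$*, Duke Math. J. 163 (2014) 665; arXiv:1209.1009.

[9] H. Berestycki, L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat. 22 (1991) 1.

[10] T. Kato, *Schrödinger operators with singular potentials*, Israel J. Math. 13 (1972) 135.

[11] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[12] S. G. Bobkov, F. Götze, C. Houdré, *On Gaussian and Bernoulli covariance representations*, Bernoulli 7 (2001) 439.

[13] S. Sodin, *The spectral edge of some random band matrices*, Ann. of Math. 172 (2010) 2223; arXiv:0906.4047.

[14] Y. V. Fyodorov, P. Le Doussal, *Exact spectral integrability of a finite-channel random Schrödinger operator: from fermionization of the Dyson–Riccati gas to Kontsevich integral*, arXiv:2610.27154.
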